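# Real poles of autoregressions with random partial correlations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many poles of a high-order autoregression are real when its partial correlation (PARCOR) coefficients are random. The coefficients are independent and identically distributed, and their log-area ratio has a bounded density and an exponential moment. If the log-area ratio has mean zero, the number of real poles at order $P$ can be coupled with a Poisson variable of mean $\frac12\log P$, with an error bounded in every moment. If it is also unbounded above, the probability that a model of even order has no real pole lies between two constant multiples of $P^{-1/2}$. If its mean is not zero, the Poisson mean becomes $\frac14\log P$. These laws differ from those for the uniform distribution on the stability region. The proofs locate the real poles through a random walk which describes the associated acoustical tube. The results are applied to the Random PARCOR model of Godsill, Doucet and West. In its stationary regime, the mean absolute change in the number of real poles over one time step is of order $\sqrt{\log P}$.

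*Key words:* acoustical tube; Poisson approximation; random polynomials; reflection coefficients; strong approximation; time-varying autoregression

## 1 Introduction

This paper counts the real poles of an autoregression with random partial correlations. We begin with notation. The poles of the model $z_t=\sum_{i=1}^Pa_iz_{t-i}+e_t$ are the zeros of

$$\Phi_P(\lambda)=\lambda^P-\sum_{i=1}^Pa_i\lambda^{P-i}.$$

Polynomials with all their zeros in the open unit disc correspond one-to-one with PARCOR vectors $(\rho_1,\dots,\rho_P)\in(-1,1)^P$ (Barndorff-Nielsen & Schou, 1973). The correspondence is the Levinson recursion

$$\Phi_k=\lambda\Phi_{k-1}-\rho_k\Phi^*_{k-1},\qquad \Phi^*_k=\Phi^*_{k-1}-\rho_k\lambda\Phi_{k-1},\qquad \Phi_0=\Phi_0^*=1,\tag{1}$$

where $\Phi_k^*(\lambda)=\lambda^k\Phi_k(1/\lambda)$. We write $R_P^+$ and $R_P^-$ for the numbers of positive and negative poles, with multiplicity, and put $R_P=R_P^++R_P^-$. The remaining poles form conjugate pairs, which in a speech model represent resonances. A pole at the origin requires $\rho_P=0$ and has probability zero throughout.

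Our question arises from the speech application of Godsill, Doucet & West (2004). They considered placing a model on the poles themselves, as Huerta & West (1999) do in the time-invariant case. They set this aside because poles can pass between the real axis and the complex plane, and instead let each PARCOR coefficient follow a truncated Gaussian autoregression. These coordinates hide the passages, but the model still implies a law for $R_P$. What is that law, and by how much does $R_P$ change from one time to the next?

Real zeros are well understood for several other random polynomials. With independent standard Gaussian coefficients their mean number is asymptotic to $(2/\pi)\log P$ (Kac, 1943), and the probability of none decays as a power of the even degree (Dembo, Poonen, Shao & Zeitouni, 2002). The closest earlier work concerns the uniform distribution on the stability region. Kirschenhofer & Thuswaldner (2018) give exact formulae for the law of $R_P$ in that case. The mean is asymptotic to $(1/\pi)\log P$, and for even $P$ the probability of no real pole is $P^{-3/8+o(1)}$ (Calegari & Huang, 2017). Gebert & Poplavskyi (2019) find the same exponent for truncated orthogonal matrices. These calculations use an explicit joint density for the zeros.

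The uniform distribution corresponds to independent beta PARCOR coefficients with variances of order $1/k$ (Jones, 1987). Identically distributed coefficients have been studied in the theory of orthogonal polynomials on the unit circle, where Stoiciu (2006) and Davies & Simon (2006) prove Poisson limits for the arguments of zeros. Their coefficients are complex and rotation invariant, so the real axis plays no special part. We know of no earlier asymptotic law for the real zeros when the coefficients are real and identically distributed.

We obtain such a law by reducing the problem to the exits of a random walk from symmetric intervals. Related ideas occur elsewhere. Kotowski & Virág (2017) use crossings of a walk to count small eigenvalues of a disordered chain. Cheliotis (2005) counts sign changes of a different Brownian functional, arising from diffusion in a random environment. For a single walk, the persistence exponent $1/4$ of Appendix C is familiar from integrated walks (Sinai, 1992; Berger & Béthencourt, 2023).

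Section 2 recalls the acoustical tube, and Section 3 describes the method and the results. Section 4 treats beta coefficients and Section 5 the Random PARCOR model. Section 6 contains some discussion. Formal statements and proofs are in the appendices.

## 2 Poles and the acoustical tube

This section rewrites (1) in a standard form; see Markel & Gray (1976) for the acoustical background. Define

$$h_k=\tfrac12\log\frac{1-\rho_k}{1+\rho_k},$$

which we call the log-area ratio. Read the coefficients in reverse order and put

$$X_k=h_{P+1-k},\qquad S_k=X_1+\dots+X_k,\qquad A_k=e^{2S_k},\qquad S_0=0.$$

Up to a sign convention, $A_k$ is the cross-sectional area of section $k$ of the tube.

For $0<\lambda<1$ write $\lambda=\tanh x$ and $\varepsilon=(1-\lambda)/(1+\lambda)=e^{-2x}$. We call $x$ the *level* of $\lambda$. By (1), the ratios $b_k=\Phi_k/\Phi_k^*$ satisfy

$$\frac{1+b_k}{1-b_k}=e^{2h_k}\,\frac{1+\lambda b_{k-1}}{1-\lambda b_{k-1}}.\tag{2}$$

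Hence the quantities $Y_k=A_{k-1}(1+b_{P+1-k})/(1-b_{P+1-k})$ obey the backward recursion

$$Y_k=\frac{Y_{k+1}+\varepsilon A_k}{1+\varepsilon Y_{k+1}/A_k},\qquad Y_{P+1}=\infty.\tag{3}$$

The positive poles are the solutions of $Y_1=1$, with the same multiplicities.

The polynomials $(-1)^k\Phi_k(-\lambda)$ satisfy (1) with $\rho_k$ replaced by $(-1)^k\rho_k$. Negative poles, with level $\operatorname{artanh}|\lambda|$, are therefore described in the same way by

$$S_k^-=\sum_{j=1}^k(-1)^{P+1-j}X_j.$$

We write $S^+=S$ when the two walks must be distinguished.

## 3 Counting real poles using a backwards random walk

We first outline the idea. The coefficients in (3) are $e^{2(S_k-x)}$ and $e^{-2(S_k+x)}$, and both are negligible while the walk is well inside $(-x,x)$. A first exit at the top makes $Y_1$ large, and a first exit at the bottom makes it small. This suggests the following construction.

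**Construction 1 – Reversal levels**

- Take a continuous path which follows the walk up to step $P$, and continue it upwards to $+\infty$.
- For each $x>0$, note the side on which the path first leaves $(-x,x)$.
- Call $x$ a *reversal* if this side changes at $x$. Each large reversal predicts one pole with level near $x$.

For Brownian motion the reversals form a Poisson process of intensity $dx/(2x)$. A centred walk reaches levels of order $\sqrt P$, so we expect $\frac14\log P$ poles of each sign. The main work is to show that each reversal yields exactly one pole, and that there are almost no others.

The results are as follows. Suppose that the $h_k$ are independent and identically distributed, with a bounded density, an exponential moment and mean zero. Theorem 1 couples $R_P$ with a Poisson variable $\Pi$ of mean $\frac12\log P$ so that

$$\sup_PE|R_P-\Pi|^q<\infty\qquad\text{for every }q\ge1.\tag{4}$$

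Consequently

$$ER_P=\tfrac12\log P+O(1),\qquad \operatorname{var}R_P=\tfrac12\log P+O(\sqrt{\log P}),\tag{5}$$

and $R_P$ is asymptotically normal. Some error in (4) is unavoidable, since $R_P$ has the parity of $P$.

Theorem 2 gives the positions. At levels which tend to infinity but are $o(\sqrt P)$, the logarithms of the levels form two asymptotically independent Poisson processes of rate $\frac12$, one for each sign. The real pole nearest the unit circle is at distance $e^{-\xi_P\sqrt P}$ from it, where $\xi_P$ has a limit law on $(0,\infty)$.

If in addition $h_k$ is unbounded above, Theorem 3 shows that

$$cP^{-1/2}\le\Pr(R_P=0)\le CP^{-1/2}\qquad(P\text{ even}).\tag{6}$$

This does not follow from (4) and needs a separate argument.

Finally, suppose that $Eh_k\ne0$. The walk $S^+$ then has a drift, and $R_P^+$ is bounded in every moment. The alternating signs cancel the drift in $S^-$, so (4) and (5) hold with $\frac14$ in place of $\frac12$.

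## 4 Example 1: Beta coefficients

Let $(1+\rho_k)/2$ be independent $\mathrm{Beta}(\nu_1,\nu_2)$ variables. Then $h_k$ has a bounded density on the whole line, with exponential tails. Its mean is $\{\psi(\nu_2)-\psi(\nu_1)\}/2$, where $\psi$ is the digamma function. Thus

$$ER_P=\begin{cases}\frac12\log P+O(1),&\nu_1=\nu_2,\\ \frac14\log P+O(1),&\nu_1\ne\nu_2.\end{cases}$$

Any asymmetry, however slight, halves the leading term.

The case $\nu_1=\nu_2=1$ allows a comparison of two natural flat priors on the same set of models.

| Prior | Mean of $R_P$ | $\Pr(R_P=0)$, $P$ even |
|---|---|---|
| Uniform in $(a_1,\dots,a_P)$ (earlier work) | $\sim\frac1\pi\log P$ | $P^{-3/8+o(1)}$ |
| Uniform in $(\rho_1,\dots,\rho_P)$ | $\frac12\log P+O(1)$ | of order $P^{-1/2}$ |

## 5 Example 2: The Random PARCOR model

### 5.1 Model specification

In equation (6) of Godsill *et al.* (2004), the PARCOR vector at time $t$ is drawn from $\mathcal N(\beta\rho_{t-1},\sigma_a^2I)$ restricted to $(-1,1)^P$. The restriction factorizes, so the coordinates move independently with transition density

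$$\kappa(y\mid x)=Z(x)^{-1}\exp\{-(y-\beta x)^2/(2\sigma_a^2)\},\qquad x,y\in(-1,1).$$

This density lies between two positive constants, and $\kappa(-y\mid-x)=\kappa(y\mid x)$. It is reversible with respect to

$$\pi(x)\propto Z(x)\exp\{-(1-\beta^2)x^2/(2\sigma_a^2)\}.$$

### 5.2 Results

Fix $\beta$ and $\sigma_a>0$. Start the coordinates independently from $\pi$, or from a common centred truncated Gaussian law. At each time they are then independent, with a common symmetric density bounded above and away from zero. Hence (4)–(6) hold at each fixed time, with leading terms in (5) and exponent in (6) that do not depend on $\beta$ or $\sigma_a$.

Let $R_P(t)$ be the number of real poles at time $t$. For the stationary chain and large $P$, Corollary 1 gives

$$c\sqrt{\log P}\le E|R_P(t+1)-R_P(t)|\le C\sqrt{\log P}.\tag{7}$$

Thus even the net number of poles changing type in a single step grows without bound in mean.

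## 6 Discussion

For the laws considered here, the real poles near $\pm1$ are determined by the widest and narrowest sections of the tube. This explains why the leading constants depend on the law only through whether its mean log-area ratio vanishes.

The results concern the prior as $P\to\infty$. They say nothing about the posterior, and give no numerical guidance at the order $P=4$ used by Godsill *et al.* (2004). The error terms and the constants in (6) and (7) depend on the coefficient law, and we have not shown that $P^{1/2}\Pr(R_P=0)$ converges along even orders. We also leave open the case of variances decaying like $k^{-\theta}$, $0<\theta<1$, which lies between the two rows of the table in Section 4.

## A Bounds for the tube recursion

**Assumption 1** *The $\rho_k$ are independent, with a common law which does not depend on $P$. The variable $h_1$ has a bounded density, and $Ee^{\delta|h_1|}<\infty$ for some $\delta>0$.*

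Write $\mu=Eh_1$ and $v^2=\operatorname{var}h_1$, and extend $X_1,\dots,X_P$ to an infinite independent sequence with the same law. Positive constants $c,C,C_q$ may change from line to line and never depend on $P$. The $L^q$ norm is $\|\cdot\|_q$.

The three lemmas of this appendix apply equally to $S^-$ and the negative poles. Put

$$\alpha_k=\varepsilon A_k,\qquad\gamma_k=\varepsilon/A_k,\qquad\alpha(i,m)=\sum_{k=i}^m\alpha_k,\qquad\gamma(i,m)=\sum_{k=i}^m\gamma_k.$$

Part (a) below is a bound of a kind familiar in the spectral theory of strings (Kasahara, 1975).

**Lemma 1** *(a) For $1\le i\le m\le P$,*

$$Y_i\le\alpha(i,m)+\frac1{\gamma(i,m)},\qquad\frac1{Y_i}\le\gamma(i,m)+\frac1{\alpha(i,m)},\qquad\frac1{Y_i}\le\gamma(i,P).\tag{8}$$

*(b) Let $\eta=1/20$ and $1\le m\le P$. Suppose that $\gamma(1,m)\le\eta$ and $Y_{m+1}\le\eta$ throughout an interval of values of $\varepsilon$. Then the interval contains at most one solution of $Y_1=1$, counted with multiplicity. The same holds if $\alpha(1,m)\le\eta$ and $1/Y_{m+1}\le\eta$ throughout.*

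**Proof.** The sequence $1/Y_k$ satisfies (3) with $\alpha_k$ and $\gamma_k$ interchanged. In particular $Y_k\le Y_{k+1}+\alpha_k$ and $1/Y_k\le1/Y_{k+1}+\gamma_k$, which gives the third bound in (8).

Since $\alpha_k\gamma_k=\varepsilon^2<1$, the map $y\mapsto(y+\alpha_k)/(1+\gamma_ky)$ is increasing. Thus $Y_m\ge\alpha_m$. If $Y_{i+1}\ge a/(1+ab)$ with $a,b>0$, then

$$Y_i\ge\frac{a+\alpha_i+\alpha_iab}{1+ab+\gamma_ia}\ge\frac{a+\alpha_i}{1+(a+\alpha_i)(b+\gamma_i)}.$$

Downward induction proves the second bound, and the first follows by the interchange.

For (b), let $\dot Y_k=\varepsilon\,dY_k/d\varepsilon$. Differentiation of (3) gives

$$\dot Y_k=\frac{(1-\varepsilon^2)\dot Y_{k+1}+\alpha_k-\gamma_kY_{k+1}^2}{(1+\gamma_kY_{k+1})^2}.\tag{9}$$

Starting from $Y_P=A_P/\varepsilon$, induction shows that $|\dot Y_k|\le Y_k$ for $k\le P$.

Assume the first pair of conditions, and consider a point where $Y_1=1$. Put $a=\alpha(1,m)$. Then $1\le a+\eta$ and $1\le\eta+1/a$, so $1-\eta\le a\le1/(1-\eta)$. It follows that $Y_{k+1}\le a+\eta\le2$ for $k\le m$, and that $m\varepsilon^2\le a\gamma(1,m)\le2\eta$. Iteration of (9) yields

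$$\dot Y_1=\sum_{k=1}^mw_k(\alpha_k-\gamma_kY_{k+1}^2)+w\dot Y_{m+1},$$

where $0\le w\le1$ and $1\ge w_k\ge1-m\varepsilon^2-4\gamma(1,m)\ge1-6\eta$. Hence

$$\dot Y_1\ge(1-6\eta)(1-\eta)-5\eta>0.$$

Every solution in the interval is therefore a simple upcrossing, so there is at most one. For the second pair of conditions apply the argument to $1/Y_k$, noting that $1/Y_{P+1}$ vanishes identically. ■

Write $\bar S_k=\max_{1\le i\le k}S_i$, $V_m=\sum_{k=1}^mA_k$ and $I_m=\sum_{k=1}^m1/A_k$.

**Lemma 2** *If $S_k+\bar S_k\ge2+\log k$ for $1\le k\le P$, there is no positive pole. If there is no positive pole, then $S_k+\bar S_k\ge-2-\log k$ for $1\le k\le P$.*

**Proof.** The first hypothesis gives $S_1\ge1$. For $k\ge2$ it also gives $S_k+\bar S_{k-1}\ge1+\log k$. This is immediate if $S_k\le\bar S_{k-1}$, and otherwise follows from $2\bar S_{k-1}\ge2+\log(k-1)$. Thus $1/A_1\le e^{-4}V_1$ and $1/A_k\le V_{k-1}/(ek)^2$, so that $I_{m+1}<V_m/4$ for $1\le m<P$.

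Given $\varepsilon\in(0,1)$, let $m\le P$ be the largest index with $\varepsilon I_m<1/2$. It exists because $I_1\le e^{-2}$. If $m=P$, the third bound in (8) gives $Y_1>1$. Otherwise $\varepsilon V_m>4\varepsilon I_{m+1}\ge2$, and the second bound gives $Y_1>1$.

For the second statement, suppose that $S_m+\bar S_m<-2-\log m$ for some $m$. Then $I_m>4V_m$. For $\varepsilon$ slightly below $(V_mI_m)^{-1/2}\le1$, the first bound gives $Y_1<1$. The third shows that $Y_1\to\infty$ as $\varepsilon\to0$, so there is a positive pole. ■

**Lemma 3** *Under Assumption 1, let $N_j$ count the positive poles with level in $[j,j+1]$. Then $\Pr(N_j\ge n)\le Ce^{-cn}$, uniformly in $j\ge0$ and $P$.*

**Proof.** We have $b_P(\lambda)=\prod_i(\lambda-\lambda_i)/(1-\bar\lambda_i\lambda)$, the product being over all poles. At $\lambda=\tanh j$ every factor has modulus at most one, and each pole counted by $N_j$ contributes at most $\tanh1$. So $|b_P(\tanh j)|\le(\tanh1)^{N_j}$. By (2), $b_P(\tanh j)=\tanh(X_1+U)$ with $U$ independent of $X_1$. The result follows because $X_1$ has a bounded density. ■

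## B Proof of the Poisson approximation

### B.1 Coupling

We use the following theorem of Komlós, Major & Tusnády (1976). Independent copies $\xi_i$ of a centred variable with variance $v^2$ and an exponential moment can be constructed together with a Brownian motion $W$, of variance $v^2$ per unit time, so that

$$\Pr\Big(\max_{k\le n}|\xi_1+\dots+\xi_k-W(k)|>C\log n+y\Big)\le Ce^{-cy}\qquad(n\ge1,\ y\ge0).$$

All Brownian motions below have this variance.

Call $[0,2]$ block $0$, and $[2^j,2^{j+1}]$ block $j$ for $j\ge1$. Apply the theorem to the centred steps $X_k-\mu$ of each block, separately for odd and even $k$, and independently for different blocks. Concatenation gives independent Brownian motions $W^o$ and $W^e$. Then

$$B^+(s)=W^o(s/2)+W^e(s/2),\qquad B^-(s)=(-1)^P\{W^o(s/2)-W^e(s/2)\}$$

are independent Brownian motions.

Let $e_j$ be the largest discrepancy within block $j$ between the increments of $S^\pm_{\lfloor s\rfloor}$ and $B^\pm(s)$, measured from the start of the block. We include both signs if $\mu=0$, and only the minus sign otherwise. Centring changes $S^-$ by at most $|\mu|$. A union bound over single steps and unit time intervals gives

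$$\Pr\{e_j>C(j+1)+y\}\le Ce^{-cy}.\tag{10}$$

From now on $(S,B)$ denotes either pair to which (10) applies.

### B.2 Passages and reversals

For a continuous path starting at zero, let $\tau_x$ be the first time its modulus equals $x$, and let $\chi(x)$ be its sign at that time. A reversal is a discontinuity of the left-continuous function $\chi$. For $0<l<r$, let $D(l,r)$ count the passages from one of $\pm l$ to the other which are completed before $\tau_r$. We use two facts.

- Shrinking $[l,r]$ cannot increase $D(l,r)$.
- The number of reversals in $[l,r)$ is at most $D(l,r)$ and has the same parity. Indeed, distinct reversals require distinct passages, and $\chi(r)=(-1)^{D(l,r)}\chi(l)$.

For Brownian motion, the strong Markov property shows that $\chi$ is a symmetric Markov chain in $x$, with $\Pr\{\chi(y)\ne\chi(x)\}=(1-x/y)/2$ for $y>x$. It therefore switches at rate $\frac12$ in $\log x$. This is the elementary fact that the reversals form a Poisson process of intensity $dx/(2x)$.

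Starting at $\tau_l$, divide the Brownian path into trials. A trial starts at $\pm l$. It succeeds on reaching $\pm r$ and fails on reaching $\mp l$, in which case the next trial starts. The failure probability is $p=(r-l)/(r+l)$, so

$$\Pr\{D(l,r)\ge d\}=p^d.\tag{11}$$

Let $\hat B$ agree with $B$ on $[0,P]$ and increase at unit speed afterwards. Hats denote quantities computed from $\hat B$. At most one passage is completed after time $P$, so $\hat D\le D+1$. Moreover,

$$\Pr\{\hat D(l,r)\ge d\}\le C\{(r-l)/l\}^d,\qquad d=1,2.\tag{12}$$

To see this, note that $\hat D\ge d$ requires the first $d-1$ trials of $B$ to fail. Trial $d$ must then either fail or be in progress at time $P$. The time $\tau_l$ is independent of the outcomes and durations of the trials, and has density at most $C/l^2$. A trial has mean duration $2l(r-l)/v^2$. The probability in (12) is thus at most $p^d+Cp^{d-1}(r-l)/l$.

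### B.3 Matching poles with reversals

**Lemma 4** *Under Assumption 1 there is $n_0$ such that the following holds for all $n\ge n_0$ and all $P$. Put $L=2^n$ and $g=n^4$. Let $Z_n$ count the pole levels in $[L,2L)$ associated with $S$, and let $K_n$ count the reversals of $\hat B$ in that interval.*

*(a) Outside an event of probability at most $Cg/L$, these levels and reversals can be paired one-to-one, with paired points at most $2g$ apart.*

*(b) For every $q\ge1$, $\|Z_n\|_q+\|K_n\|_q\le C_qn^5$.*

**Proof.** Choose $n_0$ so that $10g\le L$ and $(L^3+1)e^{-g}\le1/20$ for $n\ge n_0$. Define

$$G_n=\Big\{\tau_{3L}\le L^3,\ \sup_{s\le L^3}|S_{\lfloor s\rfloor}-B(s)|\le g/2\Big\}.$$

Apply (10) to the first $3n$ blocks and use $\Pr(\tau_{3L}>L^3)\le Ce^{-cL}$. This gives $\Pr(G_n^c)\le Ce^{-cn^3}$. In the first two steps we work on $G_n$, with $x\in[L,2L]$.

*First step. If $\hat D(x-g,x+g)=0$, then $Y_1-1$ at level $x$ is non-zero and has sign $\hat\chi(x)$.*

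Let $\tau=\hat\tau_{x+g}$ and suppose that the sign is positive. Then $\hat B>-x+g$ on $[0,\tau]$ and $\hat B(\tau)=x+g$. If $\tau\le P$, put $m=\lfloor\tau\rfloor\le L^3$. We have $\gamma_k\le e^{-g}$ for $k\le m$ and $\alpha_m\ge e^g$, so $1/Y_1\le1/20$ by (8). If $\tau>P$, then $P\le L^3$ and $1/Y_1\le\gamma(1,P)\le1/20$. If the sign is negative, then necessarily $\tau\le P$, and the first bound in (8) gives $Y_1\le1/20$ in the same way.

*Second step. If $\hat D(x-3g,x+3g)=1$, there is at most one pole level in $[x-2g,x+2g]$, counted with multiplicity.*

Let $\theta$ be the time at which the passage is completed, and let $\tau=\hat\tau_{x+3g}$. Suppose that the passage is downwards, so that $\tau\le P$. Put $m=\lfloor\theta\rfloor$ and $m'=\lfloor\tau\rfloor\le L^3$. At every level in $[x-2g,x+2g]$,

$$\gamma_k\le e^{-g}\quad(k\le m),\qquad\alpha_k\le e^{-g}\quad(m<k\le m'),\qquad\gamma_{m'}\ge e^g.$$

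Hence $m'>m$, and $m\ge1$ because $S_m<0$. By (8), both $\gamma(1,m)$ and $Y_{m+1}$ are at most $1/20$, so Lemma 1(b) applies.

An upward passage with $\tau\le P$ is symmetric. If $\tau>P$, then $P\le L^3$, and we take $m=\min(\lfloor\theta\rfloor,P)$. Now $\alpha(1,m)\le1/20$ and $1/Y_{m+1}\le\gamma(m+1,P)\le1/20$, an empty sum being zero. Lemma 1(b) applies again.

*Third step: proof of (a).* Let $G_n'$ be the event that $\hat D(x-4g,x+4g)$ is at most one for all $x\in[L,2L]$, and is zero for $x=L$ and $x=2L$. Apply (12) to windows of half-width $5g$ centred on a grid of spacing $g$. This shows that $G'_n$ fails with probability at most $C(L/g)(g/L)^2+Cg/L\le Cg/L$.

On $G_n\cap G_n'$, a reversal $x\in[L,2L)$ is at least $4g$ from both endpoints, and is the only reversal in $[x-4g,x+4g)$. By parity,

$$\hat D(x-3g,x-g)=\hat D(x+g,x+3g)=0,\qquad\hat D(x-3g,x+3g)=1.$$

The first step shows that $Y_1-1$ has opposite signs at $x\pm2g$. With the second step, there is exactly one pole level in $[x-2g,x+2g]$. These intervals are disjoint for distinct reversals.

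Conversely, a pole level $y\in[L,2L)$ has $\hat D(y-g,y+g)=1$ by the first step. It is thus within $g$ of a reversal, which lies in $[L,2L)$ because there are none near the endpoints.

*Fourth step: proof of (b).* Put $D_*=\hat D(L/2,3L)$. Its moments are bounded uniformly by (11), and $K_n\le D_*$. Let $\theta_0=\hat\tau_{L/2}$, and let $\theta_1,\theta_2,\dots$ be the completion times of the passages of $\hat B$ between $\pm L/2$.

On $G_n$, a pole level $y\in[L,2L)$ has $\hat D(y-g,y+g)\ge1$. So if $\hat\tau_{y-g}\in[\theta_i,\theta_{i+1})$, then $\theta_{i+1}<\hat\tau_{y+g}$. Hence $i<D_*$, and $y$ is within $g$ of the maximum of $|\hat B|$ on $[\theta_i,\theta_{i+1}]$. The pole levels therefore lie in $D_*$ intervals of length $2g$, and

$$Z_n\le\{(2g+2)D_*+L\,1_{G_n^c}\}\max_{j\le2L}N_j.$$

By Lemma 3 the maximum has $L^q$ norm at most $C_qn$. Hölder's inequality completes the proof. ■

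**Theorem 1** *Under Assumption 1, for each $P$ the poles can be coupled with independent Poisson variables $\Pi^+$ and $\Pi^-$, each of mean $\frac14\log P$, so that for every $q\ge1$:*

*(a) $\sup_P\|R_P^--\Pi^-\|_q<\infty$;*

*(b) if $\mu=0$, then $\sup_P\|R_P^+-\Pi^+\|_q<\infty$;*

*(c) if $\mu\ne0$, then $\sup_P\|R_P^+\|_q<\infty$.*

**Proof.** Let $\Pi^\pm$ count the reversals of $B^\pm$ in $[1,\sqrt P)$. These variables have the stated joint law. For (a) and (b), Lemma 4 and the Cauchy–Schwarz inequality give

$$\sum_{n\ge n_0}\|Z_n-K_n\|_q\le C_q\sum_{n\ge n_0}n^5(n^42^{-n})^{1/(2q)}<\infty.$$

The pole levels below $2^{n_0}$ contribute a bounded amount in $L^q$, by Lemma 3. So do the reversals of $B$ in $[1,2^{n_0})$.

Let $M=\max_{s\le P}|B(s)|$. The reversals of $\hat B$ are those of $B$ below $M$, together with possibly one at $M$. It remains to bound the number of reversals of $B$ between $M$ and $\sqrt P$. This is at most

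$$\sum_{k\in\mathbb Z}\Pi_k\,1\{|\log(M/\sqrt P)|\ge|k|-1\},$$

where $\Pi_k$ counts the reversals in $[e^k\sqrt P,e^{k+1}\sqrt P)$ and is Poisson with mean $\frac12$. The law of $\log(M/\sqrt P)$ does not depend on $P$ and has exponential tails. The sum is therefore bounded in $L^q$.

For (c), suppose first that $\mu>0$. For small $\theta\in(0,1)$,

$$EI_\infty^\theta\le\sum_{k\ge1}(Ee^{-2\theta h_1})^k<\infty.$$

By (8) there is no positive pole with $\varepsilon I_\infty<1$. If $\mu<0$, then similarly $EV_\infty^\theta<\infty$, and Lemma 1(b) with $m=P$ allows at most one positive pole with $\varepsilon V_\infty\le1/20$. In either case

$$R_P^+\le1+\sum_{j\ge0}N_j1\{x_0\ge j\}$$

for a variable $x_0$ with an exponential upper tail, uniformly in $P$. Lemma 3 and the Cauchy–Schwarz inequality give (c). ■

**Theorem 2** *Suppose that Assumption 1 holds and $\mu=0$.*

*(a) Let $u_P\to\infty$ with $u_P=o(\sqrt P)$. The points $\log(u_P^{-1}\operatorname{artanh}|\lambda|)$, taken over the positive and the negative poles respectively, converge jointly in law, in the vague topology, to independent Poisson processes of rate $\frac12$ on the line.*

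*(b) Let $\lambda_*$ be the largest modulus of a real pole, or zero if there is none. Then $-\log(1-\lambda_*)/(2v\sqrt P)$ converges in law to a variable in $(0,\infty)$ whose distribution does not depend on the law of $h_1$.*

**Proof.** Choose $n_1\to\infty$ with $2^{n_1}=o(u_P)$, taking $u_P=P^{1/4}$ for (b). Sum Lemma 4(a) over $n\ge n_1$. With probability tending to one, all pole levels and reversals of $\hat B$ in $[2^{n_1},\infty)$ are paired, with ratios tending uniformly to one.

For (a), $M/u_P\to\infty$ in probability. On any compact window we may therefore use the reversals of $B^\pm$, whose rescaled logarithms have exactly the stated law.

For (b), Brownian scaling shows that the largest reversal of $\hat B^+$ or $\hat B^-$, divided by $v\sqrt P$, has a fixed law. It is finite, and it is positive because reversals accumulate at zero. Finally, $-\log(1-\tanh x)=2x+O(1)$. ■

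## C Proof of the bounds on the probability of no real pole

For a Brownian motion $W$, write $\bar W(u)=\max_{s\le u}W(s)$ and $W^*(u)=\max_{s\le u}|W(s)|$. For $H\ge1$ define

$$\zeta_H=\inf\{u:W+\bar W=-H-\bar W^{1/2}\},\qquad\zeta_*=\inf\{u:W+\bar W=-2+\bar W^{1/2}\}.$$

**Lemma 5** *For $T,H\ge1$, we have $\Pr(\zeta_H>T)\le CH^{1/2}T^{-1/4}$ and $\Pr(\zeta_*>T)\ge cT^{-1/4}$.*

**Proof.** Each time is the first at which $\bar W-W=d(\bar W)$, with $d(y)=2y+H+\sqrt y$ or $d(y)=2y+2-\sqrt y$ respectively. Put $f(y)=\exp\int_0^ydu/d(u)$. The process $f(\bar W)-f'(\bar W)(\bar W-W)$ is a local martingale (Azéma & Yor, 1979). It vanishes at the stopping time, and is bounded until that time or until $W$ reaches $y$. Hence $W$ reaches $y$ first with probability $1/f(y)$.

Take $H=2$ in the second case. In both cases $|1/d(u)-1/(2u+H)|$ has an integral over $(0,\infty)$ which is bounded uniformly in $H$. So $1/f(y)$ lies between constant multiples of $\{H/(2y+H)\}^{1/2}$.

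Set $y=\sqrt T$. After reaching $y$, the path remains positive for a further time $T$ with a fixed positive probability, and $\zeta_*$ cannot occur while it does so. This proves the lower bound.

For the upper bound we may assume $y\ge H$. Let $\zeta'$ be the earlier of $\zeta_H$ and the hitting time of $y$. Up to $\zeta'$ we have $|W|\le C(\bar W+H)$, so

$$v^2E\zeta'=EW(\zeta')^2\le CH^2+C\int_0^yu(H/u)^{1/2}du\le CH^{1/2}y^{3/2}.$$

The result follows from $\Pr(\zeta_H>T)\le1/f(y)+E\zeta'/T$. ■

**Assumption 2** *We have $\mu=0$, and $\Pr(h_1>y)>0$ for every $y$.*

**Theorem 3** *Under Assumptions 1 and 2, there are $c,C>0$ such that $cP^{-1/2}\le\Pr(R_P=0)\le CP^{-1/2}$ for all even $P$.*

**Proof.** Use the coupling of Section B.1. Let $\mathcal F_j$ be generated by the variables of blocks $0,\dots,j-1$; later blocks are independent of it. Call block $j\ge1$ *regular* if $e_j\le j^2$ and each of $B^\pm$ has range at least $2^{j/3}$ over the block. By (10) and the Brownian small-ball bound,

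$$\Pr(\text{block }j\text{ is irregular})\le Ce^{-cj^2}.\tag{13}$$

Fix $j\ge1$ and put $n=2^j$. For either sign, let $W(u)=B(n+u)-B(n)$ and

$$\Delta(u)=2\sup_{s\le u}|S_{\lfloor n+s\rfloor}-S_n-W(s)|+2+\log(n+u).$$

Suppose that all blocks from $j$ onwards are regular. If $n+u$ lies in block $i$, then $\Delta(u)\le6i^3$. If also $i>j$, then $W^*(u)\ge\frac122^{(i-1)/3}$. Therefore

$$\Delta(u)\le C_0j^3+\tfrac12W^*(u)^{1/2}\qquad(u\ge0)\tag{14}$$

for an absolute constant $C_0\ge1$.

*Upper bound.* Let $J$ be the least $j\ge1$ such that all blocks from $j$ onwards are regular. By (13), $\Pr(2^J>P/2)\le Ce^{-c(\log P)^2}$. Suppose that $J=j$, that $n\le P/2$ and that $R_P=0$. Put

$$H_j=C_0j^3+2\sum_{k=1}^n|X_k|,$$

which is $\mathcal F_j$-measurable and satisfies $\|H_j\|_2\le C2^j$. Lemma 2 and (14) show that, for both signs and all $u\le P/2$,

$$W(u)+\bar W(u)\ge-H_j-\tfrac12W^*(u)^{1/2}.$$

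Applying this at the time of the minimum of $W$ on $[0,u]$ gives $W^*\le\bar W+H_j+\frac12(W^*)^{1/2}$, and hence $W^*\le2\bar W+2H_j+1$. It follows that $W+\bar W\ge-2H_j-\bar W^{1/2}$. Thus $\zeta_{3H_j}>P/2$ for both signs.

Given $\mathcal F_j$, the two processes $W^\pm$ are independent Brownian motions. By Lemma 5, the last event has conditional probability at most $CH_jP^{-1/2}$. For $j\ge2$, the event $J=j$ also requires block $j-1$ to be irregular, which is an event in $\mathcal F_j$. The Cauchy–Schwarz inequality and (13) now give

$$\Pr(R_P=0,\ J=j)\le C2^je^{-cj^2}P^{-1/2}.$$

Summation over $j$ proves the upper bound.

*Lower bound.* For fixed $j$, let $\mathcal E$ be the event that $\zeta_*>P$ for both $W^+$ and $W^-$. By Lemma 5, $\Pr(\mathcal E)\ge c_0P^{-1/2}$, where $c_0>0$ does not depend on $j$.

Let $i\ge j$ with $2^{i+1}\le P/2$, and let $Q_i$ be the larger of the two values $W^*(2^{i+1}-n)$. On $\mathcal E$, the increments $W'$ of either $B^\pm$ after time $2^{i+1}$ satisfy $W'+\bar W'>-2-2Q_i$ for a time $P/2$. Condition on $\mathcal F_{i+1}$ and apply Lemma 5 with $H=2+2Q_i$. As before,

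$$\Pr(\mathcal E,\ \text{block }i\text{ is irregular})\le C2^ie^{-ci^2}P^{-1/2},$$

with constants independent of $j$. The blocks with $2^{i+1}>P/2$ contribute at most $Ce^{-c(\log P)^2}$ in total.

We can therefore fix $j$ so large that, for all large $P$, the event

$$\mathcal E'=\mathcal E\cap\{\text{all blocks from }j\text{ onwards are regular}\}$$

has probability at least $\frac12c_0P^{-1/2}$. It is independent of $X_1,\dots,X_n$.

Since $P$ is even, both walks have first step $X_1$. Fix $y$ with $2y\ge C_0j^3+3+\log n$. By Assumption 2, the event that $S_k^\pm\ge y$ for $1\le k\le n$ has a positive probability, not depending on $P$: take $X_2,\dots,X_n$ in a bounded interval and $X_1$ large.

Intersect this event with $\mathcal E'$. The first condition of Lemma 2 then holds for $k\le n$. On $\mathcal E$ we have $W^*\le\bar W+2$ up to time $P$. So for $k=n+u\le P$ and either sign, (14) gives

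$$S_k+\bar S_k-2-\log k\ \ge\ 2y+W(u)+\bar W(u)-\Delta(u)\ \ge\ 2y-3-C_0j^3\ \ge\ 0.$$

Lemma 2 now gives $R_P=0$, which proves the lower bound for large even $P$. For each remaining even $P$, the same choice of a large first step shows that $\Pr(R_P=0)>0$. ■

## D Proof of the result for the Random PARCOR model

**Corollary 1** *Fix $\beta$ and $\sigma_a>0$, and let the chain of Section 5.1 be stationary. There are $c,C>0$ such that (7) holds for all sufficiently large $P$.*

**Proof.** For some $\delta>0$ we have $\kappa(y\mid x)\ge\delta\pi(y)$. The transition operator of one coordinate therefore has norm at most $1-\delta$ on centred functions in $L^2(\pi)$. The same bound holds for $P$ independent coordinates (Witsenhausen, 1975). Indeed, the centred functions decompose into invariant orthogonal tensor products, each with at least one centred factor.

Put $U=R_P(t+1)-R_P(t)$. By (5), $EU^2\ge2\delta\operatorname{var}R_P\ge c\log P$ for large $P$. By (4), $EU^4\le C(\log P)^2$. Hölder's inequality gives

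$$(EU^2)^{3/2}(EU^4)^{-1/2}\le E|U|\le(EU^4)^{1/4},$$

which proves (7). ■
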